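# Trading Rounds for Keys in Secure Aggregation with an Oblivious Server

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure aggregation with an oblivious server, $K$ users with pre-shared keys compute the sum of their inputs through a server that must learn nothing. Sun showed that, with one round of communication, allowing user dropouts raises the key size of each user from $2$ to $K$ bits per sum bit. We ask how much of this increase can be undone with $r$ rounds, when any users may drop in every round. The final survivors must decode a common sum that contains all of their inputs and may contain inputs of dropped users. Security is perfect, covers messages that reach the server late, and assumes no collusion.

We show that the minimum key size of each user is $(1+o(1))\,rK^{1/r}$ bits per sum bit as $K\to\infty$, for every fixed $r$ and more generally for $r=o(\sqrt{\log K})$. We also determine it within a universal constant factor for all $K$ and $r$: it is $\Theta(rK^{1/r})$ for $r\le \ln K$ and $\Theta(\log K)$ for larger $r$. The converse bounds allow nonlinear protocols and messages of any length.

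## 1 Introduction

Secure aggregation [1, 2] computes the sum of the inputs of $K$ users without revealing anything else about them. Sun [3] observed that in federated learning only the users need the sum, and studied an *oblivious* server, which assists the computation but learns nothing. In his protocols each user sends one message and receives one reply. Without dropouts, a key of $2$ symbols per user and per sum symbol is necessary and sufficient. With arbitrary dropouts this number becomes $K$, and the optimal scheme gives every user all the keys in the system.

Is this jump caused by the dropouts, or by the restriction to one round? A second round lets the users react to the dropouts of the first, but it also brings new dropouts to which nobody can react. We study the minimum key size with $r$ rounds, where any set of users may drop in each round. At the end, the survivors must decode a sum that includes all of their inputs. It may also include users who contributed an input and dropped later. For $r=1$ this is the problem of [3].

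Two rounds already help. Divide $K=d^2$ users into $d$ groups of size $d$. Take independent uniform masks $N_k$ for the users and $N'_g$ for the groups. Each user stores the $d$ user masks of its own group and all $d$ group masks.

- In round 1, User $k$ sends $W_k+N_k$, where $W_k$ is its input. The server announces the set $\mathcal U_1$ of users it has heard.
- In round 2, every remaining member of group $g$ sends the same message, $N'_g-\sum_{k\in g\cap\mathcal U_1}N_k$.
- For each group heard in round 2, the server takes one copy of this message and the group's received first-round messages. It returns the total, from which the users remove the group masks.

One survivor suffices to speak for a group, and a group with no survivor can be left out. The key size falls from $K$ to $2\sqrt K$. Repeating the construction along a tree of depth $r$ gives $r\lceil K^{1/r}\rceil$. For a million users the key sizes are as follows.

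| Rounds | 1 | 2 | 3 | 6 | 13 |
|---|---|---|---|---|---|
| Key symbols per sum symbol | 1,000,000 | 2,000 | 300 | 60 | 39 |

Our main contribution is the converse. For every fixed $r$ and $K\to\infty$, the tree is optimal, including its leading constant.

Several ingredients have precedents. Key trees are standard in group key management [4], and Chan, Shi and Song [5] use a tree of user groups to tolerate failures in differentially private aggregation. Allowing, but not requiring, the inputs of failed users in the output follows a convention of fault-tolerant computing [6]. The two-round models of [2, 7] prescribe the sum over the first-round survivors, assume a minimum number of survivors, and optimize communication. Interactive secure summation is studied in [8] over private links and without dropouts.

Apart from [3], the closest result is that of Zhao and Sun [9]. If a non-oblivious server selects an arbitrary set of users before they speak, the optimal key size is $1+1/2+\cdots+1/(K-1)$. Our logarithmic lower bound is an interactive counterpart of theirs. To our knowledge, the dependence of the key size on the number of rounds has not been determined before.

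## 2 Problem Statement

There are $K\ge2$ users. User $k\in[K]=\{1,\dots,K\}$ has an input $W_k\in\mathbb F_q^L$ and a key $Z_k\in\mathbb F_q^{L_Z}$. The inputs are independent and uniform. The keys may have any joint distribution, and $Z=(Z_k)_{k\in[K]}$ is independent of $W=(W_k)_{k\in[K]}$. Entropies are in $q$-ary units. We write $P_k=(W_k,Z_k)$ and $P_{\mathcal A}=(P_k)_{k\in\mathcal A}$, and abbreviate $\mathcal A\cup\{u\}$ and $\mathcal A\setminus\{u\}$ as $\mathcal A+u$ and $\mathcal A-u$.

The protocol has $r\ge1$ rounds. The sets of surviving users form an arbitrary chain
$$[K]=\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots\supseteq\mathcal U_r,$$
and $h_t=(\mathcal U_1,\dots,\mathcal U_t)$ is the *history* after round $t$.

In round $t$, each User $k\in\mathcal U_{t-1}$ sends a message $X_k^t$. It is a function, which may depend on $h_{t-1}$, of $P_k$ and the earlier replies to User $k$. Only the messages from $\mathcal U_t$ arrive in time. Denote the messages sent and the messages received up to round $t$ by
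$$F_t=(X_k^s)_{s\le t,\ k\in\mathcal U_{s-1}},\qquad G_t=(X_k^s)_{s\le t,\ k\in\mathcal U_s},$$
with $F_0$ and $G_0$ empty. The server announces $\mathcal U_t$ and sends a reply to each user in $\mathcal U_t$. Each reply is a function of $G_t$, which may depend on $h_t$. Let $Y_k$ collect all replies to User $k$.

The history is a parameter, and every entropy is computed with the history fixed. Note that $F_t$ is defined by $h_{t-1}$ alone, and that $X_k^t$ is a function of $(P_k,G_{t-1})$.

For every history $h_r$, the protocol specifies a set $\mathcal S$ with $\mathcal U_r\subseteq\mathcal S\subseteq\mathcal U_1$, such that the following constraints hold.

$$\text{[Correctness]}\qquad H\Big(\sum_{u\in\mathcal S}W_u\,\Big|\,Y_k,P_k\Big)=0,\quad\forall k\in\mathcal U_r.\tag{1}$$

$$\text{[Server Security]}\qquad I(W;F_r)=0.\tag{2}$$

$$\text{[User Security]}\qquad I\Big(W;Y_k\,\Big|\,\sum_{u\in\mathcal S}W_u,P_k\Big)=0,\quad\forall k\in[K].\tag{3}$$

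As in [2, 3], server security covers all messages sent, because a user who is declared dropped may only be slow.

The individual key rate is $R_Z=L_Z/L$. Its infimum over all $L$ and all protocols satisfying (1)–(3) is denoted by $R_Z^*(K,r)$. Message lengths are unrestricted. Theorem 2 of [3] gives $R_Z^*(K,1)=K$.

## 3 Results

Our first theorem determines the key rate asymptotically.

**Theorem 1.** *For the problem of Section 2, over any finite field, for all $K\ge2$ and $r\ge1$,*
$$\Big(1-6K^{-\frac1{r(4r+5)}}\Big)\,rK^{1/r}\ \le\ R_Z^*(K,r)\ \le\ r\big\lceil K^{1/r}\big\rceil .$$
*In particular, $R_Z^*(K,r)=(1+o(1))\,rK^{1/r}$ if $K\to\infty$ and $r=o(\sqrt{\log K})$. The upper bound is achieved with $L=1$, with each user sending one symbol per round and receiving at most one symbol in total.*

The intuition is as follows. Say that a group of users *covers* User $u$ if it can decode a linear combination that involves $W_u$. At the start a user covers only itself, and at the end it must cover every survivor. To multiply its reach by $d_t$ in round $t$, a group must be prepared for many possible dropouts, which costs about $d_t$ key symbols per member. These costs add over the rounds. Minimizing $\sum_t d_t$ subject to $\prod_t d_t\ge K$ gives $rK^{1/r}$.

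The proof, in Section 4, has to track groups. The converse of [3] considers what one key reveals, but with several rounds the masks can be secret shared, so that one key reveals little.

The lower bound of Theorem 1 is informative only when $K$ is very large relative to $r$. Our second theorem covers all parameters.

**Theorem 2.** *For the problem of Section 2, over any finite field, for all $K\ge2$ and $r\ge 1$,*
$$\frac{rK^{1/r}}{8e}\le R_Z^*(K,r)\le 2rK^{1/r}\qquad\text{if } r\le\ln K,$$
$$1+\ln K\le R_Z^*(K,r)\le3\lceil\log_3K\rceil\qquad\text{if } r\ge\ln K.$$

Thus a key rate of $O(\log K)$ is achievable if and only if $r=\Omega(\log K)$. The converse, in Section 5, chooses survivors who have made no progress and must start again with one round fewer.

## 4 Proof of Theorem 1

### 4.1 Converse

Fix a protocol. We first bound the correlation available to the users, and then show how much of it each round consumes.

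*Available correlation:* For $\mathcal B\subseteq[K]$ and random variables $F,J$, define
$$T(\mathcal B;F,J)=\sum_{k\in\mathcal B}H(P_k|F)-H(P_{\mathcal B}|F,J)\ \ge 0,$$
$$\overline T(\mathcal B;F)=H(P_{\mathcal B}|F)-\sum_{k\in\mathcal B}H(P_k|P_{\mathcal B-k},F).$$
We omit $J$ when it is constant. In that case these are the total correlation and the dual total correlation, whose monotonicity under public discussion is known [10]. Part (b) below is a form of Shearer's inequality.

**Lemma 1.**

*(a) If $X$ is a function of $(P_j,F)$ for some $j\in\mathcal B$, then replacing $F$ by $(F,X)$ increases neither $T(\mathcal B;F,J)$ nor $\overline T(\mathcal B;F)$.*

*(b) If a random subset $\mathcal B'\subseteq\mathcal B$ contains each element with probability $p$, then $\mathbb E\,T(\mathcal B';F,J)\le p\,T(\mathcal B;F,J)$.*

*Proof:* (a) In $T$, the term $H(P_j|F)$ decreases by $H(X|F)$, and the other summands do not increase. The subtracted term decreases by $H(X|F,J)\le H(X|F)$. In $\overline T$, the first term decreases by $H(X|F)$. The $j$th subtracted term decreases by $H(X|P_{\mathcal B-j},F)\le H(X|F)$, and the others are unchanged.

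(b) Take expectations in $H(P_{\mathcal B'}|F,J)\ge\sum_{k\in\mathcal B'}H(P_k|P_{\mathcal B\cap[k-1]},F,J)$. ∎

**Lemma 2.** *For every $\mathcal B\subseteq[K]$ with $|\mathcal B|\ge2$, we have $\overline T(\mathcal B;F_1)\ge|\mathcal B|L$. Moreover, $H(Z)\ge KL$ and*
$$T([K];F_0)\le K(L_Z-L).\tag{4}$$

*Proof:* Take $\mathcal U_1=\cdots=\mathcal U_r=\mathcal B$, so that $\mathcal S=\mathcal B$. By (1), each $W_k$ with $k\in\mathcal B$ is a function of $(P_{\mathcal B-k},F_r)$. Hence
$$\sum_{k\in\mathcal B}H(P_k|P_{\mathcal B-k},F_r)=\sum_{k\in\mathcal B}H(P_k|P_{\mathcal B-k},F_r,W_{\mathcal B})\le H(P_{\mathcal B}|F_r,W_{\mathcal B}).$$
Lemma 1(a) and (2) now give
$$\overline T(\mathcal B;F_1)\ge\overline T(\mathcal B;F_r)\ge H(W_{\mathcal B}|F_r)=|\mathcal B|L.$$
For $\mathcal B=[K]$, Lemma 1(a) also applies to the first round, so
$$KL\le\overline T([K];F_0)=H(Z)-\sum_kH(Z_k|Z_{[K]-k})\le H(Z).$$
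Then (4) follows from $T([K];F_0)=\sum_kH(Z_k)-H(Z)$. ∎

*Decodable combinations:* For $c\in\mathbb F_q^K$, let $c\cdot W=\sum_kc_kW_k$. Define the subspaces
$$V_t(\mathcal A)=\{c: H(c\cdot W\,|\,P_{\mathcal A},G_t)=0\},\qquad\mathcal A\subseteq\mathcal U_t,$$
$$D_t(\mathcal A)=\{c: H(c\cdot W\,|\,P_{\mathcal A},G_{t-1},(X^t_k)_{k\in\mathcal U_{t-1}})=0\},\qquad\mathcal A\subseteq\mathcal U_{t-1}.$$
The first is what $\mathcal A$ can decode from the received messages, and depends on $h_t$. The second is what it could decode if nobody dropped in round $t$, and depends only on $h_{t-1}$.

The *support* of a subspace is the set of coordinates on which it is not identically zero. Let $C_t(\mathcal A)$ be the support of $V_t(\mathcal A)$. Both are increasing in $\mathcal A$, and $\mathcal A\subseteq C_t(\mathcal A)$. Independence of the inputs and correctness give, respectively,
$$C_0(\mathcal A)=\mathcal A,\qquad\qquad \mathcal U_r\subseteq C_r(\{k\})\quad\forall k\in\mathcal U_r.\tag{5}$$
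Since $X_k^t$ is a function of $(P_k,G_{t-1})$, for $\mathcal A\subseteq\mathcal U_t$ we have
$$V_t(\mathcal A)\subseteq D_t(\mathcal A)\cap V_{t-1}(\mathcal U_t),\qquad D_t(\mathcal A)\subseteq V_{t-1}(\mathcal U_{t-1}).\tag{6}$$

*Random dropouts:* Set
$$\epsilon=K^{-\frac1{r(4r+5)}},\qquad a=\epsilon^{r+1},\qquad M=\epsilon K^{1/r}=a^{-4}.$$
We may assume $\epsilon<1/6$, since otherwise the lower bound is trivial. Give the users i.i.d. uniform labels $\xi_k\in[0,1]$, independent of $(W,Z)$, and let
$$\mathcal U_t=\{k:\xi_k\le M^{-t}\},\qquad\mathcal A_t=\{k:\xi_k\le aM^{-t}\},\qquad 0\le t\le r.$$
The sets $\mathcal U_t$ are the survivors, and the sets $\mathcal A_t$ are test groups used only in the analysis. They interlace:
$$\mathcal U_0\supseteq\mathcal A_0\supseteq\mathcal U_1\supseteq\mathcal A_1\supseteq\cdots\supseteq\mathcal U_r\supseteq\mathcal A_r.$$
In the rest of this subsection, probabilities and expectations refer to the labels. Define the cost of round $t$ as
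$$\delta_t=\frac1{\mathbb E|\mathcal A_t|}\ \mathbb E\,\dim\frac{D_t(\mathcal A_t)+V_t(\mathcal U_t)}{V_t(\mathcal U_t)} .$$
It counts, per member, the combinations that the test group was prepared to decode but that the dropouts made unavailable. The next lemma shows that these costs add.

**Lemma 3.** $R_Z\ge\delta_1+\cdots+\delta_r$.

*Proof:* Let $J_t=(c\cdot W)_{c\in V_t(\mathcal U_t)}$. Then $J_0$ is equivalent to $W$, and $J_t$ is a function of $J_{t-1}$ by (6). Put $F_{r+1}=F_r$ and
$$\Psi_t=\frac{\mathbb E\,T(\mathcal A_t;F_{t+1},J_t)}{\mathbb E|\mathcal A_t|}\ \ge0.$$
By Lemma 1 and (4),
$$\Psi_0\le\frac{T([K];F_0,W)}K=\frac{T([K];F_0)+KL}K\le L_Z.$$
For $1\le t\le r$,
$$\Psi_{t-1}\ge\frac{\mathbb E\,T(\mathcal U_t;F_t,J_{t-1})}{\mathbb E|\mathcal U_t|}\ge\frac{\mathbb E\,T(\mathcal U_t;F_{t+1},J_{t-1})}{\mathbb E|\mathcal U_t|}\ge\frac{\mathbb E\,T(\mathcal A_t;F_{t+1},J_{t-1})}{\mathbb E|\mathcal A_t|}.\tag{7}$$
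The first step is Lemma 1(b) conditioned on $(h_{t-1},\mathcal A_{t-1})$, which fixes the definitions of $F_t$ and $J_{t-1}$. The second is Lemma 1(a). The third is Lemma 1(b) conditioned on $h_t$, which fixes the definitions of $F_{t+1}$ and $J_{t-1}$.

Since $J_t$ is a function of $J_{t-1}$,
$$T(\mathcal A_t;F_{t+1},J_{t-1})-T(\mathcal A_t;F_{t+1},J_t)=I(P_{\mathcal A_t};J_{t-1}|F_{t+1},J_t).\tag{8}$$
The variable $\Lambda=(c\cdot W)_{c\in D_t(\mathcal A_t)}$ is a function of $(P_{\mathcal A_t},F_{t+1})$. By (6), it is also a function of $J_{t-1}$. So (8) is at least
$$H(\Lambda|F_{t+1},J_t)\overset{(2)}{=}H(\Lambda|J_t)=L\dim\frac{D_t(\mathcal A_t)+V_t(\mathcal U_t)}{V_t(\mathcal U_t)}.$$
With (7), this gives $\Psi_{t-1}\ge\Psi_t+L\delta_t$. Summing over $t$ completes the proof. ∎

*Progress in one round:* For $u\in\mathcal U_t$, let
$$\pi_t=\pi_t(u)=\Pr[\,u\in C_t(\mathcal A_t-u)\mid h_t\,]$$
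be the probability that the other members of the test group cover $u$. Let $\mathbb E_*$ denote expectation when $u$ is uniform on $[K]$, its label is set to $0$, and the other labels are drawn as before. The next lemma bounds the growth of $\pi_t$ by the cost $\delta_t$. Its first step is a linear-algebraic analogue of the Caro–Wei argument for independent sets.

**Lemma 4.** *For $1\le t\le r$,*
$$\delta_t\ge\Big(M-\frac1a\Big)\Big(\mathbb E_*\Big[\frac{a+\pi_t}{a+\pi_{t-1}}\Big]-4\Big).$$

*Proof:* Write $V=V_{t-1}$ and $C=C_{t-1}$. For $u\in\mathcal U_{t-1}$, define
$$\rho=\Pr[\,u\in C(\mathcal A_{t-1}-u)\mid h_{t-1},\mathcal A_t\,],$$
$$\sigma=\Pr\big[\,u\in\operatorname{supp}\big(D_t(\mathcal A_t-u)\cap V(\mathcal U_t+u)\big)\ \big|\ h_{t-1},\mathcal A_t\,\big].$$
As long as $u\in\mathcal U_{t-1}$, neither quantity depends on the label of $u$.

*Step 1: Constructing independent vectors.* Condition on $(h_{t-1},\mathcal A_t)$, which fixes $D=D_t(\mathcal A_t)$. Let $(\mathcal A^{(i)},\mathcal U^{(i)})$, $i\ge0$, be conditionally i.i.d. copies of $(\mathcal A_{t-1},\mathcal U_t)$, where copy $0$ is the actual pair. Call $u\in\mathcal U_{t-1}\setminus\mathcal A_t$ a *pivot* of copy $i\ge1$ if:

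1. $u\in\mathcal A^{(i)}\setminus\mathcal U^{(i)}$;
2. some $c^u\in D\cap V(\mathcal U^{(i)}+u)$ is nonzero at $u$, and $u\notin C(\mathcal A^{(i)}-u)$;
3. $u\notin C(\mathcal A^{(j)})$ for all $0\le j<i$.

By conditions 1 and 3, a user is a pivot of at most one copy.

Let $u$ be a pivot of copy $i$. If $v$ is another pivot of copy $i$, then $\mathcal U^{(i)}+u\subseteq\mathcal A^{(i)}-v$, so $c^u$ vanishes at $v$ by condition 2 for $v$. If $v$ is a pivot of a later copy, then $c^u\in V(\mathcal A^{(i)})$ vanishes at $v$ by condition 3 for $v$. Thus, on the pivot coordinates, the vectors $c^u$ form a triangular matrix with nonzero diagonal.

The space $V_t(\mathcal U_t)$ is contained in $V(\mathcal A^{(0)})$ by (6), so it vanishes on all pivots by condition 3. Therefore
$$\dim\frac{D+V_t(\mathcal U_t)}{V_t(\mathcal U_t)}\ \ge\ \text{number of pivots}.\tag{9}$$

For fixed $u$ and $i$, the three conditions are independent. The first concerns the label of $u$ in copy $i$, the second concerns the other labels in copy $i$, and the third concerns earlier copies. Condition 1 has probability $\beta=(aM-1)/(M-a)$.

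Let $\hat\rho>0$ be the conditional probability that $u\in C(\mathcal A_{t-1})$. Since $u\in\mathcal A_{t-1}$ has conditional probability at most $a$, we have $\rho\le\hat\rho\le a+\rho$. Condition 2 has probability at least $\sigma-\hat\rho$, and condition 3 has probability $(1-\hat\rho)^i$. Summing over $i\ge1$, the probability that $u$ is a pivot is at least
$$\beta(\sigma-\hat\rho)\frac{1-\hat\rho}{\hat\rho}\ge\beta\Big(\frac\sigma{\hat\rho}-2\Big)\ge\beta\Big(\frac\sigma{a+\rho}-2\Big).$$
Now sum over $u$ and remove the conditioning. Each user lies in $\mathcal U_{t-1}\setminus\mathcal A_t$ with probability $(M-a)M^{-t}$, and $\mathbb E|\mathcal A_t|=KaM^{-t}$. Hence (9) gives
$$\delta_t\ge\Big(M-\frac1a\Big)\Big(\mathbb E_*\Big[\frac\sigma{a+\rho}\Big]-2\Big).\tag{10}$$

*Step 2: Replacing $\rho$ by $\pi_{t-1}$.* Work under $\mathbb E_*$, conditioned on $(u,h_{t-1})$. The sets $\mathcal A_{t-1}-u$ and $\mathcal A_t-u$ contain each element of $\mathcal U_{t-1}-u$ independently, with probabilities $a$ and $a/M$, respectively.

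Let $m=\lfloor M\rfloor$. Since $ma/M\le a$, we can generate $\mathcal A_{t-1}-u$ as the union of $m$ independent random sets $\mathcal R_1,\dots,\mathcal R_m$ of density $a/M$ and one more independent random set of suitable density. Each pair $(\mathcal R_i,\mathcal A_{t-1}-u)$ is then distributed as $(\mathcal A_t-u,\mathcal A_{t-1}-u)$.

Let $f$ be the indicator of $u\in C(\mathcal A_{t-1}-u)$, which has mean $\pi_{t-1}$. The projection of $f-\pi_{t-1}$ onto the space of zero-mean functions of $\mathcal R_i$ is $\mathbb E[f|\mathcal R_i]-\pi_{t-1}$, which is distributed as $\rho-\pi_{t-1}$. These $m$ spaces are orthogonal, so Bessel's inequality gives $m\operatorname{Var}(\rho)\le\operatorname{Var}(f)\le1/4$. Consequently,
$$\mathbb E_*|\rho-\pi_{t-1}|\le\frac1{2\sqrt m}\le M^{-1/2}=a^2.$$

By (6), the event $u\in C_t(\mathcal A_t-u)$ implies the event that defines $\sigma$. Thus $\mathbb E_*[\sigma|u,h_{t-1}]\ge\mathbb E_*[\pi_t|u,h_{t-1}]$. Using $0\le\sigma\le1$, we obtain
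$$
\begin{aligned}
\mathbb E_*\Big[\frac\sigma{a+\rho}\Big]&\ge\mathbb E_*\Big[\frac\sigma{a+\pi_{t-1}}\Big]-\frac{\mathbb E_*|\rho-\pi_{t-1}|}{a^2}\\
&\ge\mathbb E_*\Big[\frac{\pi_t}{a+\pi_{t-1}}\Big]-1\ \ge\ \mathbb E_*\Big[\frac{a+\pi_t}{a+\pi_{t-1}}\Big]-2.
\end{aligned}
$$
Substituting this into (10) proves the lemma. ∎

*Proof of $R_Z\ge(1-6\epsilon)\,rK^{1/r}$:* By (5), $\pi_0=0$. Combine Lemmas 3 and 4, and apply the AM–GM inequality to the $r$ ratios inside the expectation. This gives
$$R_Z\ge r\Big(M-\frac1a\Big)\Big(\mathbb E_*\Big[\Big(\frac{a+\pi_r}a\Big)^{1/r}\Big]-4\Big).\tag{11}$$
Let $n=|\mathcal U_r|$. By (5), $u$ is covered whenever $\mathcal A_r-u$ is nonempty, so $\pi_r\ge1-(1-a)^{n-1}$. It follows that
$$a+\pi_r\ge1-(1-a)^n\ge\frac{an}{1+an},\qquad\text{and so}\qquad\frac a{a+\pi_r}\le a+\frac1n.$$
Under $\mathbb E_*$, the variable $n-1$ is binomial with parameters $K-1$ and $p=M^{-r}$. Hence
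$$\mathbb E_*\Big[\frac1n\Big]=\frac{1-(1-p)^K}{Kp}\le\frac{M^r}K=\epsilon^r.$$
By convexity of $x\mapsto x^{-1/r}$, the expectation in (11) is at least
$$(a+\epsilon^r)^{-1/r}=\epsilon^{-1}(1+\epsilon)^{-1/r}\ge\epsilon^{-1}-1.$$
Also, $M-1/a=M(1-a^3)\ge\epsilon(1-\epsilon)K^{1/r}$. Therefore
$$R_Z\ge(1-\epsilon)(1-5\epsilon)\,rK^{1/r}\ge(1-6\epsilon)\,rK^{1/r}.\qquad∎$$

*Remark:* The proof does not use user security. It also holds if the users have independent local randomness that is not counted in $L_Z$. Including this randomness in $P_k$ changes neither $T([K];F_0)$ nor $\overline T([K];F_0)$.

### 4.2 Achievability

Let $L=1$ and $d=\lceil K^{1/r}\rceil$. Place the users at the leaves (level $0$) of a rooted tree in which level $t$ has $\lceil K/d^t\rceil$ nodes and every node has at most $d$ children. The root is at level $r$.

Assign an independent uniform $N_v\in\mathbb F_q$ to every non-root node $v$, and set
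$$Z_k=(N_v: v\text{ is a child of an ancestor of }k).$$
A user has $r$ ancestors above it, so $L_Z\le rd$.

Call a node at level $t-1$, $1\le t\le r$, *active* if its subtree contains a user of $\mathcal U_t$. For every non-root node, define
$$Q_k=W_k+N_k\quad\text{for a leaf }k,\qquad Q_v=N_v-\sum_{w\text{ active child of }v}N_w\quad\text{otherwise}.\tag{12}$$
In round $t$, User $k\in\mathcal U_{t-1}$ sends $X_k^t=Q_v$, where $v$ is the node at level $t-1$ on its path to the root. The user holds all masks in $Q_v$. For $t\ge2$, it knows from $\mathcal U_{t-1}$ which children of $v$ are active. The server receives $Q_v$ for every active $v$.

Call a non-root node *connected* if it and all its non-root ancestors are active. Let $\mathcal S$ be the set of connected leaves, so that $\mathcal U_r\subseteq\mathcal S\subseteq\mathcal U_1$. The server's only nonempty reply is sent in round $r$, and equals
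$$Y=\sum_{v\text{ connected}}Q_v=\sum_{k\in\mathcal S}W_k+\sum_{w\text{ active child of the root}}N_w.\tag{13}$$
The second equality holds because the mask of every other connected node is cancelled by its parent.

Every user holds the masks in the last term of (13), which proves correctness. The same equation shows that $Y$ is a function of the desired sum and $Z_k$, which proves user security.

For server security, fix the history and the value of $W$. By (12), the masks can be recovered from $(Q_v)_v$ level by level, so $(N_v)_v\mapsto(Q_v)_v$ is a bijection. Hence $(Q_v)_v$ is uniform for every value of $W$. Since $F_r$ is a function of $(Q_v)_v$, (2) holds. ∎

## 5 Proof of Theorem 2

### 5.1 Converse

We prove two bounds that hold for all $K$ and $r$:
$$R_Z\ge1+\sum_{n=1}^{K-1}\frac1n\ \ge\ 1+\ln K,\tag{14}$$
$$R_Z\ge1+r\Big(\frac{K^{1/r}}{4e}-1\Big).\tag{15}$$
These imply the converse. For $r\ge\ln K$, use (14). For $r\le\ln K$ and $K^{1/r}\ge8e$, (15) gives $R_Z\ge rK^{1/r}/(8e)$. For $r\le\ln K$ and $K^{1/r}<8e$, (14) gives $R_Z\ge r>rK^{1/r}/(8e)$.

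*Proof of (14):* We average over subsets, as in [9]. Let $g_n$ be the average of $H(P_{\mathcal B}|F_1)/n$ over all sets $\mathcal B$ of size $n$. For $n\ge 2$, the average of $\overline T(\mathcal B;F_1)$ over these sets is $n(n-1)(g_{n-1}-g_n)$. Lemma 2 therefore gives $g_{n-1}-g_n\ge L/(n-1)$. Summing, and using Lemma 1(a) and (4),
$$L\sum_{n=1}^{K-1}\frac1n\le g_1-g_K=\frac{T([K];F_1)}K\le L_Z-L.\qquad∎$$

*Proof of (15):* Fix a history $h_t$ with $t<r$, and hence $F_{t+1}$. Say that $\mathcal A\subseteq\mathcal U_t$ *exposes* $u$ if $H(W_u|P_{\mathcal A},F_{t+1})=0$. Call $\mathcal A$ *free* if no $u\in\mathcal A$ is exposed by $\mathcal A-u$.

We first find a free set that is either large or strongly correlated with the other users. The pruning step follows the contention resolution method of [11].

**Lemma 5.** *Every nonempty $\mathcal B\subseteq\mathcal U_t$ contains a nonempty free set $\mathcal A$ with*
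$$\varphi(\mathcal A):=|\mathcal A|+\frac1LI(P_{\mathcal A};P_{\mathcal B\setminus\mathcal A}|F_{t+1})\ge\frac{|\mathcal B|}4.$$

*Proof:* The function $\varphi$ is submodular on the subsets of $\mathcal B$, and $\varphi(\emptyset)=0$. By (2), $\varphi(\mathcal A)$ is at least the number of users in $\mathcal B$ that $\mathcal A$ exposes, including its own members.

For $y\in[0,1]^{\mathcal B}$, let $\mathcal A$ contain each $u$ independently with probability $y_u$. Let $\theta_u(y)$ be the probability that $\mathcal A-u$ exposes $u$. Consider the map that sends each coordinate $y_u$ to the point of $[0,1]$ nearest to $y_u+1/2-\theta_u(y)$. It is continuous, so it has a fixed point by Brouwer's theorem. At this point,
$$y_u>0\ \Rightarrow\ \theta_u\le\tfrac12,\qquad\qquad y_u<1\ \Rightarrow\ \theta_u\ge\tfrac12.\tag{16}$$
By the second implication, $\mathcal A$ exposes each user of $\mathcal B$ with probability at least $1/2$. Hence $\mathbb E\varphi(\mathcal A)\ge|\mathcal B|/2$.

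Let $\mathcal A_{<u}=\mathcal A\cap[u-1]$ and $\Delta_u=\max\{0,\varphi(\mathcal A_{<u}+u)-\varphi(\mathcal A_{<u})\}$. Let $\mathcal A'$ consist of those $u\in\mathcal A$ that have $\Delta_u>0$ and are not exposed by $\mathcal A-u$. Then $\mathcal A'$ is free. Telescoping and submodularity give
$$\varphi(\mathcal A)\le\sum_{u\in\mathcal A}\Delta_u,\qquad\varphi(\mathcal A')\ge\sum_{u\in\mathcal A'}\Delta_u.$$
Both $\Delta_u$ and the indicator that $\mathcal A-u$ does not expose $u$ are nonincreasing functions of $\mathcal A-u$. Harris's inequality [12] states that two such functions have nonnegative covariance under a product measure. With the first implication of (16), this gives
$$\mathbb E\varphi(\mathcal A')\ge\sum_uy_u(1-\theta_u)\,\mathbb E\Delta_u\ge\frac12\,\mathbb E\varphi(\mathcal A)\ge\frac{|\mathcal B|}4.$$
Some realization of $\mathcal A'$ meets this bound, and it is nonempty because $\varphi(\emptyset)=0$. ∎

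Call $h_t$ *clean* if $C_t(\mathcal A)=\mathcal A$ for all $\mathcal A\subseteq\mathcal U_t$. Let $\gamma=1/(4e)$.

**Lemma 6.** *If $h_t$ is clean, $s=r-t\ge1$ and $n=|\mathcal U_t|\ge1$, then*
$$T(\mathcal U_t;F_t)\ge sn\,(\gamma n^{1/s}-1)\,L.$$

*Proof:* By Lemma 1(a), it suffices to bound $T(\mathcal U_t;F_{t+1})$. We use induction on $s$.

Let $s=1$. For distinct $k,u\in\mathcal U_t$, take $\mathcal U_r=\{k,u\}$. By (1) and (6), the indicator vector of $\mathcal S$ lies in $V_t(\{k,u\})$. Since $h_t$ is clean, $\mathcal S=\{k,u\}$, so $(P_k,F_r)$ determines $W_u$. As $F_r$ does not depend on $\mathcal U_r$, each pair $(P_k,F_r)$ with $k\in\mathcal U_t$ determines all of $W_{\mathcal U_t}$. By (2),
$$T(\mathcal U_t;F_r)=\sum_{k\in\mathcal U_t}I(P_k;P_{\mathcal U_t\cap[k-1]}|F_r)\ge(n-1)nL,$$
which is enough.

Let $s\ge2$. We claim that $h_{t+1}$ is clean whenever $\mathcal U_{t+1}$ is free. Take $\mathcal A\subseteq\mathcal U_{t+1}$ and $c\in V_{t+1}(\mathcal A)$. Since $h_t$ is clean, (6) shows that $c$ is supported on $\mathcal U_{t+1}$. If $c_u\ne0$ for some $u\notin\mathcal A$, then $\mathcal U_{t+1}-u$ exposes $u$, a contradiction. This proves the claim.

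Starting from $\mathcal B_1=\mathcal U_t$, use Lemma 5 to choose a free set $\mathcal I_j\subseteq\mathcal B_j$, and put $\mathcal B_{j+1}=\mathcal B_j\setminus\mathcal I_j$, until no user remains. Let $m_j=|\mathcal I_j|$ and $b_j=|\mathcal B_j|$. The induction hypothesis applies to each choice $\mathcal U_{t+1}=\mathcal I_j$, and all these choices share the same $F_{t+1}$. Hence
$$
\begin{aligned}
\frac{T(\mathcal U_t;F_{t+1})}L&=\frac1L\sum_j\Big[T(\mathcal I_j;F_{t+1})+I(P_{\mathcal I_j};P_{\mathcal B_{j+1}}|F_{t+1})\Big]\\
&\ge\sum_jm_j\Big[(s-1)\gamma\,m_j^{1/(s-1)}+\gamma\,\frac{eb_j}{m_j}-s\Big]\\
&\ge s\gamma e^{1/s}\sum_jm_jb_j^{1/s}-sn,
\end{aligned}
$$
where the last step is the AM–GM inequality. Finally, since $m_j=b_j-b_{j+1}$,
$$\sum_jm_jb_j^{1/s}\ge\int_0^nx^{1/s}dx=\frac{n^{1+1/s}}{1+1/s}\ge e^{-1/s}n^{1+1/s}.\qquad∎$$

The empty history is clean by (5). Lemma 6 with $t=0$, together with (4), gives (15).

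### 5.2 Achievability

The scheme of Section 4.2 has $R_Z\le r\lceil K^{1/r}\rceil\le2rK^{1/r}$. If $r\ge\ln K$, run it with $r'=\lceil\log_3K\rceil\le r$ rounds and send nothing afterwards. Its output is valid because $\mathcal S\supseteq\mathcal U_{r'}\supseteq\mathcal U_r$. Since $\lceil K^{1/r'}\rceil\le3$, the key rate is at most $3r'$. ∎

## 6 Discussion

We have determined how the individual key rate falls with the number of rounds, asymptotically for $r=o(\sqrt{\log K})$ and within a constant factor in general. We close with comments on the model.

**Choice of the Summed Set:** The protocol's freedom to choose $\mathcal S$ is essential. Suppose instead that $\mathcal S=\mathcal U_t$ is prescribed for some fixed $t\in[r]$. Let nobody drop before round $t$, let $\mathcal U_t=\{k,u\}$, and let only User $k$ survive any later rounds. By (6), $(P_k,F_t)$ determines $W_u$. This holds for all $k\neq u$ with the same $F_t$, so $T([K];F_t)\ge K(K-1)L$. Lemma 1(a) and (4) then give $R_Z\ge K$, however many rounds are used.

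**Total Key Rate:** With $d=\lceil K^{1/r}\rceil$, the tree has at most $Kd/(d-1)+r$ masks. For $r=o(\sqrt{\log K})$ this is $(1+o(1))K$, which matches the bound $H(Z)\ge KL$ of Lemma 2. In this range the same scheme is therefore asymptotically optimal in both the individual and the total key rate.

**Dropout Pattern:** The one-round bound of [3] needs only a single dropout. Our converse uses histories in which almost all users eventually drop. It does not cover models that guarantee many survivors.

**Colluding Users:** The tree scheme is not secure against a server that colludes with a user. Such a coalition learns the inputs in that user's bottom-level group, as well as partial sums at higher levels.

The leading constant remains open when $r$ is of order $\sqrt{\log K}$ or larger. With unlimited rounds, Theorem 2 places the coefficient of $\ln K$ between $1$ and $3/\ln3\approx2.73$. We also do not know whether the best tree is exactly optimal for each finite $K$, or whether the upload of $r$ symbols per user is necessary at the optimal key rate.
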